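\documentclass[aps,pre,10pt,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\ps}{p_{\sf s}}
\newcommand{\km}{\kappa_{\sf max}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Long-Delay Information Peaks Away from Criticality in Large, Weakly Driven, Two-State Cortical Branching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does a cortical branching network transmit information best where it is most susceptible? Williams-Garc\'ia, Moore, Beggs, and Ortiz conjectured that the stimulus--response mutual information peaks exactly on the Widom line when stimulus and response each cover half of an infinitely large network. We show that this fails at long delays. We consider their quenched random networks with refractory period one, fixed in-degree at least two, positive weight bias, and independent spontaneous activation with probability $\ps$, and we take the size to infinity at a fixed, large delay $T$. In a fixed neighborhood of the critical point, the information per node is at most $\exp(-cT^{1/3})$, and at most $\exp[-cT/\log(1/\ps)]$ once $T\geq\ps^{-1/2}$. At the largest allowed branching parameter it is at least $T^{-C}$. For weak drive and all sufficiently long delays, the information peak therefore lies a fixed distance above the critical branching parameter, and off any Widom line that ends at the critical point.
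\end{abstract}

\maketitle

\section{Introduction}

Recordings of neuronal avalanches and simulations of excitable networks have led to the view that cortical circuits process information best near a phase transition \cite{BP,Shew,KC}. Williams-Garc\'ia \emph{et al.} \cite{WG} adapted this view to driven networks using the cortical branching model (CBM). In their picture, drive replaces the critical point by a non-equilibrium Widom line of susceptibility maxima, along which information transmission is also optimal. They found nearby peaks of susceptibility and mutual information in networks of $N=64$ nodes, and conjectured that the peaks coincide in the thermodynamic limit when the stimulus and response sets approach $N/2$ nodes each. Quasi-criticality has since been compared with experiments \cite{Fosque}, and the joint maximization of the two quantities remains part of its current formulation \cite{Goetz}.

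Departures from this view are known in other models. The closest rigorous result is that of Cassandro, Galves, and L\"ocherbach \cite{CGL}, who showed that a measure of sensitivity to the initial condition in the one-dimensional contact process keeps increasing beyond the critical point. Numerically, global transfer entropy in a kinetic Ising model peaks in the disordered phase \cite{Barnett}, and refractoriness can give noisy excitable media a long memory \cite{CCM}. To our knowledge, the conjecture for the CBM has not been decided.

Here we bound the mutual information of the CBM itself, on quenched random networks with refractory period one, without a mean-field approximation. Near the critical point, its decay time at long delays is at most logarithmic in the inverse drive, whereas the mean-field relaxation time grows as a power. The reason is that a surviving avalanche cannot be traced to its source: each of its spikes could have arrived along many other paths. We make this quantitative with a strong data processing inequality on a tree, following the strategy developed for noisy circuits and broadcasting \cite{ES,EKPS,KF,PW}. The additional difficulties are that the edge weights are exactly marginal, that refractoriness lets one spike displace others, and that the masking noise must come from the network itself when the drive is very weak.

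At the other end of the parameter range, we prove that the information decays no faster than a power of the delay. There it is carried by the phase of period-two spike trains on the strongest edges. The boundaries between trains move like the annihilating particles familiar from one-dimensional excitable automata \cite{DS,Fisch}. Together, the two bounds show that long-delay transmission on a weakly driven Widom line can be improved by a factor exponential in the delay, on the same network and at the same drive.

\section{The Cortical Branching Model}

Each of $N$ nodes has $k=k_{\sf in}\geq2$ incoming edges, ranked $1,\dots,k$. Their sources are its \emph{parents}. Parallel edges are allowed and loops are not. The network is drawn uniformly, either from all such networks or, as in Ref.~\cite{WG}, from the strongly connected ones. Our results hold for both ensembles. An edge of rank $n$ transmits with probability
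\begin{equation}
P_n=\kappa\,\frac{e^{-Bn}}{\sum_{m=1}^k e^{-Bm}},
\end{equation}
where $B>0$ and $0\leq\kappa\leq\km$. The endpoint $\km>1$ is defined by $P_1=1$. For the values $k=3$ and $B=1.4$ simulated in Ref.~\cite{WG}, $\km\approx1.307$.

We set $\tau_{\sf r}=1$, the value used there to simulate the Widom line. The states $z_j(t)\in\{0,1\}$ then evolve as follows.
\begin{enumerate}
\item \emph{Coins.} At each time, every node owns a drive coin, open with probability $\ps=1-q$, and one coin for each incoming edge, open with probability $P_n$. All coins are independent.
\item \emph{Triggers.} A node is triggered at time $t$ if its drive coin is open, or if a parent is active at $t$ and the coin of that edge is open.
\item \emph{Update.} $z_j(t+1)=1$ exactly when $z_j(t)=0$ and $j$ is triggered at $t$.
\end{enumerate}
The drive is thus the independent one appearing in the transition probabilities, Eq.~(6), of Ref.~\cite{WG}. The set of times at which a node is active is its \emph{spike train}. It never contains two consecutive times.

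Throughout, $c$ and $C$ are positive constants that depend only on $k$ and $B$ and may change from line to line. Logarithms are natural.

\section{Information Characterization}

Let $\sf S$ be a uniformly random set of $\lfloor N/2\rfloor$ nodes, and let $\sf R$ be its complement. At time zero the nodes of $\sf S$ receive independent fair bits and those of $\sf R$ are quiescent. For a given network, the information transmitted with delay $T$, averaged over the choice of $\sf S$, is
\begin{equation}
I_T(\kappa,\ps)=I\big(z_{\sf S}(0);z_{\sf R}(T)\mid{\sf S}\big).
\end{equation}
We say that a statement holds \emph{for large networks} if, at fixed $T$, its probability over the network tends to one as $N\to\infty$. Put
\begin{equation}
\sigma=\max\{\kappa-1,\ \sqrt{\ps},\ 1/T\}.
\end{equation}
The positive constants $\delta$, $\epsilon_0$, and $T_0$ below depend only on $k$ and $B$.

\begin{theorem}\label{upper}
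Let $T\geq T_0$. For large networks, simultaneously for all $0\leq\ps\leq\delta$ and $0\leq\kappa\leq1+\delta$,
\begin{equation}\label{up1}
I_T/N\leq\exp(-cT^{1/3}).
\end{equation}
If in addition $\kappa\geq1$ or $\ps\geq T^{-2}$, then
\begin{equation}\label{up2}
I_T/N\leq\exp[-cT/\log(1/\sigma)].
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
Let $T\geq T_0$. For large networks, simultaneously for all $0\leq\ps\leq1/2$ and $\kappa=(1-\epsilon)\km$ with $0\leq\epsilon\leq\epsilon_0$,
\begin{equation}
I_T/N\geq T^{-C}\exp(-C\epsilon^{2/3}T).
\end{equation}
\end{theorem}

We always take $\delta\leq\min\{1,\km-1\}/2$, so that $P_1$ is bounded away from one in Theorem~\ref{upper}. By decreasing $\delta$ and increasing $T_0$, we may assume there that $\sigma$ is as small as needed.

\section{The Thermodynamic Limit}

\subsection{The Limiting Tree}

If loops are permitted, a network is a map from the $kN$ input slots to the $N$ nodes. Given its out-degrees, a uniform map is a directed configuration model. Its empirical out-degree law converges to the Poisson law of mean $k$. For a uniform surjection the limit is the zero-truncated Poisson law of mean $k$, since the degrees are independent variables of that law conditioned on their sum.

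In either case call the limit $\nu$. For each fixed radius, the empirical law of neighborhoods in the configuration model converges in probability to that of the following rooted tree $\cT$ \cite{vdH}. Every node has one parent of each rank. The root, and each node reached as a child, has out-degree of law $\nu$. A node reached as a parent has size-biased out-degree, counting the edge by which it was reached. New outgoing edges have uniform ranks, and all choices are independent. Thus the root and each of its descendants have, on average, one child of each rank.

Conditioning on an event whose probability is bounded below preserves this convergence. A uniform map is loopless with probability tending to $e^{-k}$, which settles the first ensemble.

For the second we use Korshunov's enumeration: for fixed $k\geq2$, the fraction of surjections that are strongly connected tends to a positive constant \cite{Kor} (see also Ref.~\cite{CD}). To exclude loops, let $J$ count the slots, over all nodes $j$, whose source is $j$ or $j+1$ modulo $N$. Its mean over surjections is $2k$, so a positive fraction of them are strongly connected with $J\leq C$. Moving the source of every loop at $j$ to $j+1$ preserves $J$ and strong connectivity, and is at most $2^C$-to-one on this set. Hence a positive fraction of surjections are loopless and strongly connected.

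There are countably many neighborhoods of a given radius, so the convergence holds in total variation. Averages of uniformly bounded local quantities therefore converge uniformly in $\kappa$ and $\ps$. The initial states become independent bits of mean $1/4$.

\subsection{The Density of Active Nodes}

The ancestors of any node of $\cT$ form the same ranked $k$-ary tree. Consequently $\rho(t)=\PP(z_v(t)=1)$ depends neither on $v$ nor on the out-degrees, and different parents of a node have independent spike trains.

\begin{lemma}\label{activity}
In the parameter range of Theorem~\ref{upper},
\begin{equation}\label{rhoup}
\ps+\rho(t)\leq\lambda_t:=C[\sigma+1/(t+1)].
\end{equation}
If also $\kappa\geq1/2$, then $\rho(t)\leq C\rho(t+1)$ and, for $t\leq T$,
\begin{equation}\label{rholow}
\rho(t)\geq
\begin{cases}
c\sigma^2&\text{if $\kappa\geq1$ or $\ps\geq T^{-2}$},\\
c\kappa^T/T&\text{otherwise}.
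\end{cases}
\end{equation}
In the range of Theorem~\ref{lower}, $\rho(t)\geq c$ for all $t$.
\end{lemma}

\begin{proof}
Let $g(x)=\prod_n(1-P_nx)$. We have $\rho(t+1)\leq\ps+1-g(\rho(t))$, and the right side increases with $\kappa$. Replacing $\kappa$ by $\max\{\kappa,1\}$ and using $1-g(x)\leq\kappa x-P_1P_2x^2$ gives
\[
\rho(t+1)\leq\rho(t)+\sigma^2+\sigma\rho(t)-c\rho(t)^2 .
\]
Take a large constant $A$. If $\rho(t)\geq A\sigma$, then $1/\rho$ increases by at least $c/2$ in the next step. Otherwise $\rho(t+1)\leq(2A+1)\sigma$. This proves Eq.~\eqref{rhoup}.

Now let $\kappa\geq1/2$ and $q\geq1/2$. A node that is triggered at $t$ but not at $t-1$ is active at $t+1$. No parent is active at both times, so for $t\geq1$,
\begin{align*}
\rho(t+1)&\geq qg(\rho(t-1))-q^2g(\rho(t-1)+\rho(t))\\
&\geq q\rho(t)\,|g'(\rho(t-1)+\rho(t))|,
\end{align*}
by convexity of $g$. On $[0,1]$ we have $|g'(x)|\geq\kappa(1-\kappa x)$ and $|g'(x)|\geq P_1\prod_{n\geq2}(1-P_n)\geq c$. Together these give $|g'(x)|\geq\kappa/(1+Cx)$. Since $\rho(1)\geq c$, we obtain first $\rho(t)\leq C\rho(t+1)$ and then
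\begin{equation}\label{recip}
\frac1{\rho(t+1)}\leq\frac1{q\kappa}\Big[\frac1{\rho(t)}+C\Big]
\end{equation}
for all $t\geq0$. Also $\rho(t+1)\geq\ps[1-\rho(t)]$, whence $\rho(t)\geq c\ps$.

The last bound gives Eq.~\eqref{rholow} when $\sigma=\sqrt{\ps}$. When $\sigma=\kappa-1$, we have $q\kappa\geq1+\sigma/2$, and Eq.~\eqref{recip} gives $\rho(t)\geq c\sigma$. When $\sigma=1/T$, we have $q^T\geq1/2$, and it gives $\rho(t)\geq c\min\{\kappa,1\}^T/T$. Finally, for small $\epsilon_0$, either $q\kappa\geq1+c$ or $\ps\geq c$ in the range of Theorem~\ref{lower}.
\end{proof}

In particular, at $\ps=0$ the bounds in this proof show that activity dies out for $\kappa\leq1$ and persists for $\kappa>1$. The critical point of the quenched network is $\kappa=1$.

\section{Information Loss Near the Critical Point}

\subsection{A Contracting Divergence}

For $0<\theta\leq1/2$ and laws with densities $a$ and $b$, define the symmetrized Hellinger divergence
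\[
D_\theta=\int\phi_\theta(a,b),\quad
\phi_\theta=(a^\theta-b^\theta)(a^{1-\theta}-b^{1-\theta}).
\]
The function $\phi_\theta$ is convex and homogeneous, so $D_\theta$ obeys data processing. The integrals $\int a^\theta b^{1-\theta}$ and $\int a^{1-\theta}b^\theta$ lie in $[0,1]$ and multiply over products. Hence $D_\theta\leq2$, and $D_\theta$ is subadditive over products.

Writing $a/b=e^{2r}$ gives $\phi_\theta=2\sqrt{ab}\,[\cosh r-\cosh((1-2\theta)r)]$. By convexity of $\cosh$, we have $2\theta D_{1/2}\leq D_\theta\leq D_{1/2}$. Since $D_{1/2}$ is the square of a metric,
\begin{equation}\label{chain}
D_\theta(\mu_0,\mu_m)\leq\frac m{2\theta}\sum_{i=1}^mD_\theta(\mu_{i-1},\mu_i).
\end{equation}
If a fair bit selects between two laws, bounding relative entropy by $\chi^2$ shows that its mutual information with the outcome is at most
\begin{equation}\label{bit}
\int\frac{(a-b)^2}{2(a+b)}\leq D_{1/2}\leq\frac{D_\theta}{2\theta}.
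\end{equation}

The next lemma shows that a background of size $h$ improves the contraction across an edge by an amount of order $1/\log(1/h)$.

\begin{lemma}\label{sdpi}
Let $\mu=(1-h)\mu_0+h\mu_1$ and $\mu'=(1-P)\mu+P\mu_1$, where $0\leq h\leq1$ and $P\leq1-c$. Then
\[
D_\theta(\mu,\mu')\leq P\big(1-c\theta\,\mathbf 1_{\{h\geq e^{-1/\theta}\}}\big)D_\theta(\mu_0,\mu_1).
\]
\end{lemma}

\begin{proof}
We argue pointwise and identify laws with their densities, which by continuity may be taken positive and distinct. Put $\Lambda=|\log(\mu_1/\mu_0)|$ and $\Lambda'=|\log(\mu'/\mu)|$. Then
\[
\phi_\theta(\mu_0,\mu_1)=|\mu_1-\mu_0|\,(1-e^{-\theta\Lambda})\,
\frac{1-e^{-(1-\theta)\Lambda}}{1-e^{-\Lambda}} .
\]
The last factor increases with $\Lambda$, by concavity of $y^{1-\theta}$. Moreover $|\mu'-\mu|\leq P|\mu_1-\mu_0|$.

We have $\mu'/\mu=1-P+P\mu_1/\mu$, with $\mu_1/\mu\in[e^{-\Lambda},e^\Lambda]$. Since $(1-P+Pe^\Lambda)(1-P+Pe^{-\Lambda})\geq1$, it follows that $e^{\Lambda'}\leq1-P+Pe^\Lambda$. Therefore
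\[
\Lambda-\Lambda'\geq(1-P)(1-e^{-\Lambda})\geq0,
\]
which proves the bound with factor $P$. If $h\geq e^{-1/\theta}$, then $1-P\leq\mu'/\mu\leq1/h$ gives $\theta\Lambda'\leq C$, and
\[
1-\frac{1-e^{-\theta\Lambda'}}{1-e^{-\theta\Lambda}}
=e^{-\theta\Lambda'}\,\frac{1-e^{-\theta(\Lambda-\Lambda')}}{1-e^{-\theta\Lambda}}\geq c\theta .
\]
Here we used $1-e^{-\theta\Lambda}\leq1-e^{-\Lambda}$, and $1-e^{-y}\geq y/2$ on $[0,1]$.
\end{proof}

\subsection{A Recursion for a Single Spike}

The initial bits are independent given $\sf S$, so
\begin{equation}\label{sumu}
I_T\leq\sum_uI\big(z_u(0);z(T)\mid (z_j(0))_{j\neq u},{\sf S}\big).
\end{equation}
For each $u$, enlarge the observation to $O$, consisting of $z(T)$, all other initial states, and all coins owned by nodes at undirected distance greater than $2T$ from $u$. The time-$T$ states beyond distance $3T$ are functions of the revealed coins and initial states. The information that $O$ carries about $z_u(0)$ is therefore a bounded quantity determined by the ball of radius $5T$. It suffices to bound its mean, $\mathcal I$, when $u$ is the root of $\cT$ and $z_u(0)$ is a fair bit.

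Let $v$ be a descendant of $u$ at depth $d$, with $1\leq d\leq T$. Call its parent on the path to $u$ \emph{principal} and the others \emph{side} parents. The \emph{side branches} are the components of the side parents after $v$ is removed. A trigger of $v$ by the drive or by a side parent is a \emph{background trigger}.

Delete the principal edge of $v$, and let $O_v$ be the part of $O$ in the component of $v$. Write $\Pi_v(x)$ for its law, given $\cT$, when the principal parent has spike train $x$. Define
\[
K_v(t)=\max_xD_\theta\big(\Pi_v(x),\Pi_v(x\cup\{t\})\big),
\]
where $t\notin x$ and $x\cup\{t\}$ has no two consecutive times. For $t<T$ let
\[
\cK(t)=\max_{1\leq d\leq t+1}\sum_{n=1}^k\EE[K_v(t)\mid\text{depth }d,\text{ rank }n],
\]
where the rank is that of the principal edge. Set $K_v(t)=\cK(t)=0$ for $t\geq T$.

Fix $v$ and $t$ with $d-1\leq t<T$, and let $n$ be the rank. The \emph{side data} consist of $z_v(0)$, the coins of $v$ other than its principal coin at time $t$, and all coins and initial states in its side branches. Let $Z$ be any function of the side data that determines:
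\begin{enumerate}
\item $z_v(0)$ and the part of $O$ in the side branches;
\item at every time other than $t$, the principal coin of $v$ and whether there is a background trigger.
\end{enumerate}
The full side data are one choice. Let $h$ be the conditional probability, given $Z$, of a background trigger at $t$.

Given $Z$ and $x$, node $v$ has two possible spike trains, according to whether it is triggered at $t$. Let $\mu_0$ and $\mu_1$ be the corresponding laws of $z_v(T)$ and the observations $O_{v'}$ of its children. Without the parent's spike at $t$, the conditional law is the mixture $\mu$ of Lemma~\ref{sdpi}. With that spike it is $\mu'$, with $P=P_n$. The law of $Z$ is the same in both cases. Revealing $Z$ therefore bounds the divergence in the definition of $K_v(t)$ by
\begin{equation}\label{onestep}
P_n\,\EE\big[(1-c\theta\mathbf 1_{\{h\geq e^{-1/\theta}\}})D_\theta(\mu_0,\mu_1)\mid\cT\big].
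\end{equation}

The two trains of $v$ differ exactly at times $t+1,\dots,t+m$, for some $m\geq0$. For $j\geq2$, the event $m\geq j$ requires triggers at $t+1,\dots,t+j-1$. The first must be a background trigger, because $t+1\notin x$. Given the parents' trains, triggers are independent and have probability at most a constant $\omega<1$. Thus, uniformly in $x$,
\[
\PP(m\geq j\mid\cT)\leq C\lambda_t\omega^j\qquad(j\geq2).
\]

If $t+m\geq T$, we use $D_\theta(\mu_0,\mu_1)\leq2$. Otherwise only the children's observations differ, and these are conditionally independent. For $m\leq1$, subadditivity gives the bound $\sum_{v'}K_{v'}(t+1)$. For $m\geq2$, we pass from one train to the other by first deleting and then inserting single spikes. Equation~\eqref{chain} gives the bound $(m/2\theta)\sum_{j\leq m}\sum_{v'}K_{v'}(t+j)$.

We insert these bounds in Eq.~\eqref{onestep}, maximize over $x$, average over $\cT$, and sum over ranks. The shapes of the side branches are independent of the children's components, so
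\begin{align}\label{rec}
\cK(t)\leq{}&\kappa(1-c\theta\pi_t)\,\cK(t+1)\nonumber\\
&+\frac{C\lambda_t}\theta\sum_{j\geq1}j\omega^j\cK(t+j)+C\omega^{T-t}.
\end{align}
Here $\pi_t$ is any lower bound on $\PP(h\geq e^{-1/\theta})$ that a choice of $Z$ achieves for every depth and rank. The value $\pi_t=0$ is always allowed.

\subsection{Masking by Background Activity}

We now choose $Z$ so that it hides whether a distant background spike reached $v$.

\begin{lemma}\label{mask}
In the range of Theorem~\ref{upper}, suppose that $\kappa\geq1/2$ and $\rho(s)\geq e^{-\ell}$ for all $s\leq T$, where $\ell\geq1$ and $\ell\sigma$ is smaller than a suitable constant. Then, with $\theta=c/\ell$, we may take $\pi_t\geq c$ for $T/2\leq t<T$.
\end{lemma}

\begin{proof}
Put $t_j=t-j+1$, and let $L$ be the first integer with $k^{L-1}\rho(t_L)\geq1$. Then $2\leq L\leq4\ell\leq T/4$, since $\sigma\geq1/T$. Lemma~\ref{activity} and the minimality of $L$ give $k^{L-1}\rho(t_L)\leq C$.

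Fix a side parent $w_1$. There are $k^{L-1}$ paths $w_L\to\cdots\to w_1\to v$, and their starting nodes have independent trains. With probability at least $1-1/e$, some starting node is active at $t_L$. Select the first such path in a fixed order.

Call a path \emph{clean} if:
\begin{enumerate}
\item for $1\leq j<L$, node $w_j$ has no open drive coin and no active off-path parent at times $t_j-2$, $t_j-1$, and $t_j$;
\item the out-degrees of $w_1,\dots,w_{L-1}$ sum to at most $AL$, where $A$ is a large constant.
\end{enumerate}
For a fixed path these conditions are independent of the train of $w_L$. By Eq.~\eqref{rhoup} and Markov's inequality, they fail with probability at most $CL\sigma+C/A$. A union bound over paths shows that a path is selected and is clean with probability at least
\[
1-1/e-C(CL\sigma+C/A)\geq1/2 .
\]

For this path, let $Y$ consist of the coin on $w_L\to w_{L-1}$ at time $t_L$, together with the coins on all edges leaving $w_j$ at time $t_j$, for $1\leq j<L$. Whether a given path is selected and clean does not depend on its $Y$. Let $E_0$ be the event that the first of these coins is closed. Let $E_1$ be the event that the $L$ coins along the path are open and the rest of $Y$ is closed.

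When the selected path is clean and $E_0\cup E_1$ occurs, let $Z$ record that fact, the path, and all side data except $Y$. In every other case let $Z$ record all side data.

We check that this choice is allowed. Node $w_L$ is silent at $t_L\pm1$. By cleanliness and induction down the path, each $w_j$ with $j<L$ is silent at $t_j\pm1$. It is active at $t_j$ on $E_1$ and silent at $t_j$ on $E_0$, and the rest of its train does not depend on $Y$. On $E_0\cup E_1$ none of these extra spikes reaches an off-path child. Thus no time-$T$ state in a side branch changes, nor does any background trigger of $v$ at a time other than $t$. The coins in $Y$ are owned within distance $T+L\leq2T$ of $u$, so they are not part of $O$.

The coins are hidden with probability at least $(1-P_1)/2$. When they are,
\[
h\geq\PP(E_1)\geq P_k^L(1-P_1)^{AL}\geq e^{-C\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

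Suppose that the coefficient $\kappa(1-c\theta\pi_t)$ in Eq.~\eqref{rec} is at most $(1+\sigma)e^{-\gamma}$ for $t\geq T/2$, where $0\leq\gamma\leq\frac12\log(1/\omega)$. At all times it is at most $1+\sigma$. Define
\begin{align*}
\Gamma(t)&=\gamma\,\#\{s:\max\{t,T/2\}\leq s<T\},\\
\mathcal M(t)&=\max_{s\geq t}e^{\Gamma(s)}\cK(s).
\end{align*}
Since $\Gamma(t)-\Gamma(t+j)\leq\gamma j$, Eq.~\eqref{rec} yields
\[
\mathcal M(t)\leq(1+C\lambda_t/\theta)\,\mathcal M(t+1)+C\omega^{(T-t)/2}.
\]
Hence $\mathcal M(0)\leq C\exp[C(\sigma T+\log T)/\theta]$.

At the root, reveal its coins and all data in its parents' branches. Flipping $z_u(0)$ changes the train of $u$ on an initial interval, which reaches time $j$ with probability at most $\omega^j$. Equations~\eqref{chain} and \eqref{bit} give
\begin{align}\label{master}
\mathcal I&\leq\frac C{\theta^2}\Big[\sum_{j\geq0}(j+1)\omega^j\cK(j)+\omega^T\Big]\nonumber\\
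&\leq\frac C{\theta^2}\exp\Big[-\frac{\gamma T}2+\frac C\theta(\sigma T+\log T)\Big].
\end{align}
It remains to choose $\theta$ and $\gamma$.

If $\kappa<1/2$, take $\theta=1/2$, $\pi_t=0$, and $\gamma=c$. Then $\mathcal I\leq e^{-cT}$.

Next suppose that $\kappa\geq1/2$, and that $\kappa\geq1$ or $\ps\geq T^{-2}$. Lemmas~\ref{activity} and \ref{mask} apply with $\ell=C\log(1/\sigma)$, and both $\theta$ and $\gamma$ are of order $1/\ell$. The negative term in Eq.~\eqref{master} dominates, because $\sigma\ell^2$ is small and $\ell\leq C\log T$. We obtain the bound in Eq.~\eqref{up2}, which implies that in Eq.~\eqref{up1}.

In the remaining case $1/2\leq\kappa<1$ and $\sigma=1/T$. If $\kappa\leq1-T^{-2/3}$, take $\theta=1/2$, $\pi_t=0$, and $\gamma=T^{-2/3}$. Otherwise apply Lemma~\ref{mask} with $\ell=CT^{1/3}$, as Eq.~\eqref{rholow} permits. Both choices give the bound in Eq.~\eqref{up1}.

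Finally, Eq.~\eqref{sumu} gives $I_T/N\leq\mathcal I+o(1)$, uniformly in $\kappa$ and $\ps$. At fixed $T$ the error is absorbed by decreasing $c$. \hfill$\square$

\section{Phase Memory Near Maximal Branching}

\subsection{Propagating Spike Trains}

Consider a chain of nodes $n\in\mathbb Z$, where $n-1$ is the rank-one parent of $n$ and all other parents have disjoint ancestral trees. Let $\xi_n(t)$ be the rank-one coin, open with probability $1-\epsilon$. Let $\eta_n(t)$ indicate a trigger from the drive or from another parent. Then
\begin{equation}\label{chainrule}
z_n(t+1)=[1-z_n(t)]\max\{\eta_n(t),\xi_n(t)z_{n-1}(t)\}.
\end{equation}
The right side increases with $z_{n-1}(t)$ and decreases with $z_n(t)$. Hence $(-1)^{n+t}z_n(t)$ is a nondecreasing function of each $(-1)^mz_m(0)$.

The sequences $\eta_n(\cdot)$ are independent and identically distributed in $n$. They need not be stationary or independent in time. Given the off-chain trains, however, the $\eta_n(t)$ are independent, with means $h_n(t)\leq\bar h<1$. Lemma~\ref{activity} gives $\EE h_n(t)\geq P_2\rho(t)\geq c$.

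For $s\geq0$, set
\begin{align*}
G_n(s)&=\min\{j\geq0:\eta_n(s+2j)=0\},\\
\Phi_n(s)&=s+1+2G_n(s).
\end{align*}
Let $\alpha\geq0$, and let $\beta-\alpha\geq3$ be odd. We say that a node \emph{carries} $(\alpha,\beta)$ if it is active at $\alpha+1,\alpha+3,\dots,\beta-2$.

\begin{lemma}\label{train}
Suppose that $n-1$ carries $(\alpha,\beta)$, that $\xi_n$ is open at those spike times, and that $\alpha+2G_n(\alpha)\leq\beta-3$. Then $n$ carries $(\Phi_n(\alpha),\Phi_n(\beta))$.
\end{lemma}

\begin{proof}
At time $s=\alpha+2G_n(\alpha)$, node $n$ is not triggered. It is therefore quiescent at $s+1$ and fires at $s+2,s+4,\dots,\beta-1$. The triggers $\eta_n(\beta),\eta_n(\beta+2),\dots$ then add $G_n(\beta)$ further spikes.
\end{proof}

The ends of a train are thus random walks indexed by $n$. The following coordinate makes their mean speed constant.

\begin{lemma}\label{psi}
There is a function $\psi$ on the nonnegative integers with $\EE\psi(\Phi_n(s))=\psi(s)+1$ and
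\begin{gather*}
-C\leq\psi(s+1)-\psi(s)\leq1,\\
c\leq d(s):=\psi(s+2)-\psi(s)\leq2.
\end{gather*}
\end{lemma}

\begin{proof}
First let $-\psi(s)$ be the expected number of successive maps $\Phi_1,\Phi_2,\dots$ needed to carry $s$ into $[H,\infty)$. Each map reverses parity and is nondecreasing on each parity class, so $d\geq0$. For $s<H$ the required identity holds, and it reads
\begin{equation}\label{psirec}
\psi(s+1)-\psi(s)=1-\sum_{j\geq1}\PP(G_n(s)\geq j)\,d(s+2j-1).
\end{equation}
For $s\geq H$ the increments vanish. All increments are therefore at most $1$, and $d\leq2$. Since $\PP(G_n(s)\geq j)\leq\bar h^j$, they are also at least $-C$. Subtract $\psi(0)$ and take a subsequential limit as $H\to\infty$. By dominated convergence the identity then holds for every $s$.

On $\eta_n(s)=0$ we have $\Phi_n(s)=s+1$ and $\Phi_n(s+2)\geq s+3$. Thus
\[
d(s)=\EE[\psi(\Phi_n(s+2))-\psi(\Phi_n(s))]\geq(1-\bar h)d(s+1).
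\]
Adding Eq.~\eqref{psirec} at $s$ and $s+1$ now gives
\[
2\leq\sum_{i\geq0}\bar h^{i/2}\min\{2,(1-\bar h)^{-i}d(s)\}.
\]
The right side tends to zero with $d(s)$, so $d(s)\geq c$.
\end{proof}

In particular, $c(s'-s)-C\leq\psi(s')-\psi(s)\leq s'-s$ for $s'\geq s$.

\subsection{Survival of a Phase Difference}

Run two copies of Eq.~\eqref{chainrule} with the same $\eta$ and $\xi$.

\begin{lemma}\label{stage}
Let $W$ be even and at least a large constant $W_0$. Suppose that the copies disagree at node $n$ at times $\alpha+1,\dots,\alpha+W$, with $\alpha\geq0$. There is an event of probability at least $c(1-\epsilon)^{CW^3}$ on which they disagree on a time interval at each of the next $W^2$ nodes. Successive intervals overlap or abut, their left ends strictly increase, and the last contains at least $2W$ times. The event and the intervals depend only on $\alpha$, $W$, and the variables $\eta,\xi$ of those nodes.
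\end{lemma}

\begin{proof}
Put $\beta=\alpha+W+1$. One copy carries $(\alpha,\beta)$ and the other $(\alpha+1,\beta+1)$. Apply $\Phi_{n+1},\Phi_{n+2},\dots$ to these four ends. After $j$ steps, let $a_j$ be the later left end and $b_j$ the earlier right end. While Lemma~\ref{train} applies, the two trains have opposite parity, so the copies disagree on $[a_j,b_j-1]$.

We push the ends apart by a change of measure. Let $\zeta=A/W$, where $A$ is a large constant chosen before $W_0$. Define a law $\QQ$ node by node. The off-chain trains keep their law. The mean $h$ is multiplied by $1-\zeta$ at the two current left ends and by $1+\zeta$ at the two current right ends. We stop modifying the law if ever $a_j\geq b_j$. Until then the four positions are distinct. Each change costs relative entropy at most $\zeta^2/(1-\bar h)$, so the total over $W^2$ steps is at most $CA^2$.

For a right end $s$, every probability of $\{G(s)\geq j\}$ is multiplied by $1+\zeta$. For a left end it is multiplied by $1-\zeta$ or $1-\zeta^2$, and by $1-\zeta$ when $j=1$. The $j=1$ term of the sum in Eq.~\eqref{psirec} is at least $c$. Hence the conditional mean increment of $\psi$, minus one, lies in $[c_1\zeta,C\zeta]$ for right ends and in $[-C\zeta,-c_1\zeta]$ for left ends, with $c_1>0$. Conditional variances are at most $C$, since $G$ has geometric tails of ratio at most $(1+\bar h)/2$.

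Initially, $\psi$ at each right end exceeds $\psi$ at each left end by at least $c_2W$, with $c_2>0$. Set $r_j=c_2W/4+c_1\zeta j/2$. For each of the four stopped martingale parts $M_j$, the H\'ajek--R\'enyi--Chow inequality \cite{Chow} gives
\[
\QQ(\exists j:|M_j|\geq r_j)\leq\sum_{j\geq1}\frac{\EE_\QQ(M_j-M_{j-1})^2}{r_j^2}\leq\frac CA .
\]
For large $A$, all four stay within these bounds with $\QQ$-probability at least $3/4$. The separation in $\psi$ is then at least $c_2W/2+c_1\zeta j$. For large $W_0$ this prevents stopping, and it gives
\[
b_j-a_j\geq c_2W/2+c_1\zeta j .
\]
At $j=W^2$ the right side exceeds $2W$ if $c_1A\geq2$. The upper bounds on the drifts and martingales also show that both trains have length at most $CW$ throughout.

With $\QQ$-probability at least $3/4$, every value of $G$ at a left end is at most $c_2W/8$. Combined with the separation, this ensures the inequality required by Lemma~\ref{train}, and also $a_{j+1}\leq b_j$.

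The intersection $E$ of these two events has $\QQ(E)\geq1/2$. The entropy inequality
\[
\QQ(E)\log\frac1{\PP(E)}\leq D_{\rm KL}(\QQ\Vert\PP)+\log2
\]
gives $\PP(E)\geq c$. Finally, at most $CW^3$ specified coins $\xi$ must be open, and these are independent of $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

Take $W_0$ even, $\epsilon_0\leq W_0^{-3}$, and $T>W_0$. Start the copies with the two alternating patterns on the block $-W_0,\dots,0$, and with equal states elsewhere. With probability at least $c$, all rank-one coins in the block are open up to time $W_0$. Then $z_0(t)=z_{-t}(0)$ for $t\leq W_0$, so the copies disagree at node $0$ at times $1,\dots,W_0$.

Apply Lemma~\ref{stage} repeatedly, each time to a subinterval of the last interval. Double $W$ as long as it stays at most $\epsilon^{-1/3}$, and keep it fixed afterwards. Each stage uses new nodes and succeeds with conditional probability at least $c$. At most $C(\log T+\epsilon^{2/3}T)$ stages traverse $T$ nodes.

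If all stages succeed, the intervals leave no gaps, and the one at node $T$ begins after time $T$. One of them therefore contains time $T$. By the pigeonhole principle, there is a deterministic $n\in[1,T]$ such that the copies disagree at $(n,T)$ with probability at least
\[
\Delta=T^{-C}\exp(-C\epsilon^{2/3}T).
\]
This holds whatever the initial states on the chain outside the block. We take these independent with mean $1/4$, except that $z_n(0)=0$.

Pass from one block pattern to the other by single flips. One flip, say at $m$, changes $z_n(T)$ with probability at least $\Delta/(W_0+1)$. Under the independent initial law, the accompanying pattern on the rest of the block has probability at least $4^{-W_0}$. By monotonicity, the effect of flipping $z_m(0)$ always has the same sign. The two conditional probabilities of $z_n(T)=1$ given $z_m(0)$ thus differ by at least $c\Delta$. Pinsker's inequality shows that a fair bit at $m$ shares information at least $c\Delta^2$ with $z_n(T)$.

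In the finite network, independence of the stimulus bits gives
\[
I_T\geq\sum_uI\big(z_u(0);z_{\sf R}(T)\mid{\sf S}\big).
\]
Suppose that the ball of radius $3T$ around $u$ is a tree, and that a path of $r=n-m\leq2T$ rank-one edges leads from $u$ to a node $v$. The event $u\in{\sf S}$, $v\in{\sf R}$ has probability tending to $1/4$. On this event $z_u(0)$ is independent of $\sf S$, so forgetting $\sf S$ cannot increase its information with $z_v(T)$. The term for $u$ is therefore at least $c\Delta^2-o(1)$.

In $\cT$, rank-one descendants form a Galton--Watson process of mean one and finite variance. Its $r$th generation has mean one and second moment at most $1+Cr$, so it is nonempty with probability at least $c/T$. Large networks thus contain at least $cN/T$ such nodes $u$. We conclude that $I_T/N\geq c\Delta^2/T$. \hfill$\square$

\section{The Information Peak and the Widom Line}

Comparing the two theorems gives our main conclusion.

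\begin{corollary}
After increasing $T_0$, let $T\geq T_0$. For large networks and all $0\leq\ps\leq\delta$,
\begin{equation}\label{ratio}
\frac{\max_{\kappa\leq1+\delta}I_T(\kappa,\ps)}{I_T(\km,\ps)}\leq e^{-cT^{1/3}} .
\end{equation}
Every maximizer of $I_T(\cdot,\ps)$, or of its average over a fixed finite set of delays at least $T_0$, therefore exceeds $1+\delta$.

For fixed $0<\ps\leq\delta$ and all sufficiently large $T$, the right side of Eq.~\eqref{ratio} improves to $\exp[-cT/\log(1/\ps)]$. This remains true with $\km$ replaced by $(1-\epsilon)\km$, for any $0\leq\epsilon\leq c[\log(1/\ps)]^{-3/2}$.
\end{corollary}

The last assertion shows that the gain does not require perfectly reliable edges.

A Widom line $\kappa_{\sf w}(\ps)$ ends at the critical point, so $\kappa_{\sf w}\leq1+\delta$ for weak drive. The corollary separates the information peak from every such line, whichever susceptibility defines it. We do not locate the maximum of the fluctuation susceptibility of the quenched network. Should that maximum fail to approach $\kappa=1$, it would not define a Widom line in this sense.

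For the mean-field line of Ref.~\cite{WG}, the condition can be checked directly. With $f=1-qg$, the fixed point satisfies $x=(1-x)f(x)$, and
\[
\frac{\partial x}{\partial\ps}=\frac{(1-x)g(x)}{1+f(x)-(1-x)f'(x)} .
\]
Concavity of $f$ gives $(1-x)f'(x)\leq1$, so this response is at most $1/x$. It stays bounded on $\kappa\geq1+\delta$ as $\ps\to0$, while it diverges at $\kappa=1$. Its maximum is thus below $1+\delta$ for weak drive.

\section{Conclusions and Outlook}

We have shown that, in large and weakly driven cortical branching networks with refractory period one, long-delay information transmission is not optimized on a Widom line. Sustaining activity and preserving a stimulus are different requirements. At the critical point itself, the density of active nodes is of order $1/T$, yet the information per node is at most $\exp(-cT/\log T)$. At $\km$, refractoriness protects the phase of a spike train, and the information decays no faster than a power.

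The order of limits matters. We take $N\to\infty$ at fixed delay, as in the conjecture. The simulations of Ref.~\cite{WG}, with $N=64$ and delays from $60$ to $120$, allow activity to circle the network many times, and our results do not contradict them. We have not computed $\delta$ or $T_0$, so we do not claim that those particular delays exceed $T_0$.

Several questions remain open. We have not proved that the information peak tends to $\km$ as $T\to\infty$, nor determined the true decay law there. We also do not know whether the logarithm in Eq.~\eqref{up2} can be removed, which would leave a bounded memory time at the critical point. Finally, our lower bound uses a monotonicity special to $\tau_{\sf r}=1$, and longer refractory periods will need a different argument.

\end{document}
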